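\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{example}{{\bf Example}}
\newtheorem{definition}{{\bf Definition}}

\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\RE}{\mathrm{RE}}

\title{Proportional representation and strong support monotonicity\\
with population increase in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An approval-based multi-winner rule is strongly support monotone with
population increase if a group of winners keeps winning when a new voter
approves of exactly that group. S\'anchez-Fern\'andez and Fisteus asked
for a polynomial-time rule that has this property and satisfies
proportional or extended justified representation (PJR or EJR). We give
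an anonymous and neutral rule of this kind for PJR. A second anonymous
and neutral rule comes within one seat of EJR: every $\ell$-cohesive
group contains a voter who approves of at least $\max\{1,\ell-1\}$
winners. Both rules allow ties, as the axiom does, and polynomial time
means that one winning committee can be found in polynomial time. Each
rule is defined by a quota that disregards additional support for
candidates who are certain to win, and a committee that meets this quota
can be found without computing it. Exact EJR remains open for anonymous
rules.
\end{abstract}

\section{Introduction}

Parliaments, shortlists and lists of recommendations can all be chosen
by asking voters which candidates they approve of and then selecting a
committee of a fixed size. Three requirements on such a selection come
up repeatedly. Large groups of like-minded voters should be represented.
Winners should not be harmed by receiving more support. And it should be
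possible to compute the outcome.

The first requirement has been formalized by justified representation
(JR) and extended justified representation (EJR), due to Aziz et
al.~\cite{aziz17}, and by the intermediate axiom of proportional
justified representation (PJR), due to S\'anchez-Fern\'andez et
al.~\cite{pjr}. The second was studied by S\'anchez-Fern\'andez and
Fisteus~\cite{sf}. One of their axioms, strong support monotonicity with
population increase (strong SMWPI), considers a new voter who approves
only of some of the winners, and asks that all of those candidates keep
winning.

Any two of the three requirements can be met together. Approval Voting
is monotone and easy to compute. Phragm\'en's sequential rule is
proportional and easy to compute. Proportional Approval Voting is
proportional and monotone, but NP-hard. S\'anchez-Fern\'andez and
Fisteus therefore asked for a polynomial-time rule that satisfies strong
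SMWPI together with EJR or PJR. Later results might suggest that there
is none. The Method of Equal Shares satisfies EJR in polynomial time but
fails the axiom~\cite{book}. For the related axiom of consistency, every
neutral rule that satisfies JR is computationally hard~\cite{ps}.

In this paper we show that the three requirements are compatible. We
present two anonymous and neutral rules that satisfy strong SMWPI and
for which a winning committee can be found in polynomial time.

\begin{itemize}
\item {\bf The Phragm\'en threshold rule} satisfies PJR
(Theorems~\ref{th:ptrep} and~\ref{th:ptmon}). This answers the question
for PJR. The rule also satisfies weak support monotonicity without
population increase, and it reduces to the D'Hondt method on party-list
elections with long enough lists and no tie for the last seat.

\item {\bf The reduced electorate rule} satisfies JR and misses the
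guarantee of EJR by at most one seat, whatever the size of the group or
of the committee (Theorems~\ref{th:remon} and~\ref{th:realg}).
\end{itemize}

The obstacle is the quota. Representation axioms measure a group against
the number of voters per seat, so every new voter weakens the claims of
all the others. Our rules use a lower quota, which does not move when
the new voter approves only of candidates who belong to every winning
committee. The quotas are defined by optimization problems that we do
not solve. We show instead that a simple algorithm always does at least
as well as the quota demands. For the second rule this rests on a
structural fact about the candidates that no representative committee
can omit (Lemma~\ref{lem:structure}).

Both rules are set-valued, and they may have many winning committees.
The monotonicity axiom, as stated in~\cite{sf}, concerns the whole set
of winning committees. We do not claim that the particular committee
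returned by our algorithms is a monotone function of the election.

After the preliminaries we treat the two rules in turn. We then compare
them with earlier work and close with the questions that remain.

\section{Preliminaries}

An election $\E=(N,C,\mathcal{A},k)$ consists of a set
$N=\{1,\ldots,n\}$ of voters, with $n\ge1$, a set $C$ of candidates, a
profile $\mathcal{A}=(A_1,\ldots,A_n)$ of ballots $A_i\subseteq C$, and
a committee size $k\ge1$. A {\em committee} is a set of $k$ candidates.
We assume that $|C|>k$, since for $|C|=k$ there is nothing to choose.
The {\em supporters} of a candidate $c$ are the voters in
$N_c=\{i:c\in A_i\}$, and we write $N(S)=\bigcup_{c\in S}N_c$. A voter
$i$ is a {\em private supporter of $c$ in $S$} if $A_i\cap S=\{c\}$.

A rule $R$ assigns to each election a non-empty set $R(\E)$ of winning
committees. It is {\em anonymous} if reordering the voters has no
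effect, and {\em neutral} if renaming the candidates renames the winners
accordingly. It is {\em computable in polynomial time} if some member of
$R(\E)$ can be found in polynomial time. This is the notion used
in~\cite{ps}; even Approval Voting may have exponentially many winning
committees.

Let $G$ be a non-empty set of at most $k$ candidates. We write
$\E_{\Delta G}$ for the election obtained by appending a voter with
ballot $G$. If $A_i\cap G=\emptyset$, we write $\E_{i+G}$ for the
election in which the ballot of voter $i$ is replaced by $A_i\cup G$.

\begin{definition}[\cite{sf}]
A rule $R$ satisfies {\em strong SMWPI} if, for all $\E$ and $G$:
\begin{enumerate}
\item[(i)] if some member of $R(\E)$ contains $G$, then some member of
$R(\E_{\Delta G})$ contains $G$; and
\item[(ii)] if every member of $R(\E)$ contains $G$, then every member
of $R(\E_{\Delta G})$ contains $G$.
\end{enumerate}
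It satisfies {\em weak support monotonicity without population increase}
(weak SMWOPI) if the same two conditions hold with each $\E_{i+G}$ in
place of $\E_{\Delta G}$, and with ``intersects $G$'' in place of
``contains $G$'' in the conclusions.
\end{definition}

\begin{definition}
For $\ell\in\{1,\ldots,k\}$, a set $V$ of voters is {\em
$\ell$-cohesive} if $|V|\ge\ell n/k$ and
$|\bigcap_{i\in V}A_i|\ge\ell$. A committee $W$ provides
\begin{itemize}
\item {\em JR} if every $1$-cohesive set has a voter $i$ with
$|A_i\cap W|\ge1$;
\item {\em PJR} if every $\ell$-cohesive set $V$ has
$|W\cap\bigcup_{i\in V}A_i|\ge\ell$;
\item {\em EJR} if every $\ell$-cohesive set has a voter $i$ with
$|A_i\cap W|\ge\ell$;
\item {\em almost-EJR} if every $\ell$-cohesive set has a voter $i$ with
$|A_i\cap W|\ge\max\{1,\ell-1\}$.
\end{itemize}
A rule satisfies one of these axioms if all of its winning committees
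provide it.
\end{definition}

The first three notions are those of~\cite{aziz17,pjr}. Like PJR,
almost-EJR lies between JR and EJR.

Anonymity matters for our question, because without it there is a
degenerate answer. Take a single-valued polynomial-time rule $f$ that
satisfies EJR~\cite{aziz18}. Let $W_1=f(A_1)$. For $j\ge2$, let
$W_j=W_{j-1}$ if $A_j\subseteq W_{j-1}$, and let
$W_j=f(A_1,\ldots,A_j)$ otherwise. The rule that outputs $W_n$ satisfies
EJR and strong SMWPI, but only because it reads the order of arrival
from the numbering of the voters. We want the outcome to depend on the
ballots alone.

Nor is it enough to declare all representative committees tied.

\begin{example}
Let $k=2$ and $C=\{a,b,c\}$. Two voters approve of $\{a\}$ and two
voters approve of $\{b\}$. Only $\{a,b\}$ provides JR. If a fifth voter
approves of $\{a,b\}$, the quota $n/k$ rises to $5/2$, and $\{a,c\}$
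provides EJR. Thus, for each of the four representation axioms, the rule
that outputs all the committees that provide it fails condition (ii).
\end{example}

We will use two known tools.

\medskip\noindent
{\bf Payments.} Give each voter one unit of money and fix a price $q>0$,
as in the price systems of Peters and Skowron~\cite{price}. A {\em
$q$-payment} for a set $S\subseteq C$ lets voters pay for members of $S$
that they approve of, so that each member receives exactly $q$ and no
voter spends more than $1$. We write $r(V)$ for the money that the
voters in $V$ have left. The set $S$ is {\em $q$-affordable} if it has a
$q$-payment. By the max-flow min-cut theorem, a non-empty set $S$ is
$q$-affordable if and only if
\begin{equation}
q\le s(S):=\min_{\emptyset\ne T\subseteq S}\frac{|N(T)|}{|T|}.
\label{eq:hall}
\end{equation}
The number $s(S)$ is the maximin support of $S$~\cite{mms}.

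\medskip\noindent
{\bf Phragm\'en's sequential rule (seq-Phragm\'en).} We use the
continuous formulation~\cite{janson,price}. Voters start with empty
accounts and earn money at rate $1$. As soon as the supporters of an
unelected candidate hold a total of $1$, they spend it and the candidate
is elected. Tied candidates are considered one at a time in any order.
The first $k$ elected candidates form the committee. If at most $k$
candidates have supporters, all of them are elected and the remaining
seats are filled arbitrarily. A committee can be computed in this way in
polynomial time~\cite{phragmen}.

\section{Proportional justified representation}

A group of voters that agrees on an unelected candidate can claim one
more seat. As in the D'Hondt method, we measure the claim by the size of
the group divided by the number of representatives that it would then
have. The strongest claim against a committee $W$ is
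\begin{equation}
d(W,\E)=\max_{c\notin W}\ \max_{V\subseteq N_c}\
\frac{|V|}{|W\cap\bigcup_{i\in V}A_i|+1}.
\end{equation}
We compare it with the highest price at which the voters could afford
one seat more than is available:
\begin{equation}
\tau(\E)=\max_{T\subseteq C:\ |T|=k+1}s(T).
\end{equation}

\begin{definition}
The {\em Phragm\'en threshold rule} is
\[
\PT(\E)=\{W\subseteq C:\ |W|=k,\ d(W,\E)\le\tau(\E)\}.
\]
\end{definition}

Computing $\tau$ amounts to finding the optimal maximum load of
max-Phragm\'en for $k+1$ seats, which is NP-hard~\cite{phragmen}.
However, any set of $k+1$ candidates gives a lower bound on $\tau$, and
that will be enough. We start with the standard argument by which price
systems yield PJR~\cite{price}.

\begin{lemma}
\label{lem:left}
Let $W$ be a committee and consider a $q$-payment for a subset of $W$.
If $r(N_c)\le q$ for all $c\notin W$, then $d(W,\E)\le q$.
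\end{lemma}

\begin{proof}
Let $c\notin W$ and $V\subseteq N_c$. The voters in $V$ have spent at
most $q\,|W\cap\bigcup_{i\in V}A_i|$ and have at most $q$ left. They
started with $|V|$.
\end{proof}

\begin{theorem}
\label{th:ptrep}
Every committee produced by seq-Phragm\'en belongs to $\PT(\E)$. In
particular, $\PT$ is a rule and is computable in polynomial time. It is
anonymous and neutral, and it satisfies PJR.
\end{theorem}

\begin{proof}
Let $W$ be produced by seq-Phragm\'en. If at most $k$ candidates have
supporters, then $d(W,\E)=0$. Otherwise, let the process continue until
a further candidate $c^*$ is elected, say at time $t>0$. Divide all
amounts of money by $t$. The $k+1$ purchases form a $(1/t)$-payment for
$W\cup\{c^*\}$, so $\tau(\E)\ge1/t$. The first $k$ purchases form a
$(1/t)$-payment for $W$. Under this payment $r(N_c)\le1/t$ for all
$c\notin W$, because the supporters of an unelected candidate never hold
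more than the price of a seat. Lemma~\ref{lem:left} gives
$d(W,\E)\le1/t\le\tau(\E)$.

Anonymity and neutrality are immediate from the definition. For PJR,
observe that (\ref{eq:hall}) gives $\tau(\E)\le n/(k+1)$. Suppose that
$V$ is $\ell$-cohesive and that $|W\cap\bigcup_{i\in V}A_i|\le\ell-1$
for a committee $W$. Some candidate approved of by all of $V$ is then
outside $W$. Hence $d(W,\E)\ge|V|/\ell\ge n/k>\tau(\E)$, and $W$ does
not win.
\end{proof}

The last argument uses only one common unelected candidate and only the
bound $|V|>\ell n/(k+1)$. It therefore also proves the stronger axiom
PJR+ of Brill and Peters~\cite{bp}, with the Droop quota.

We turn to monotonicity. The next lemma is the reason for our choice of
threshold: additional support can raise $\tau$ only if some of it goes
to a candidate who was not certain to win.

\begin{lemma}
\label{lem:tau}
Let $\E'$ be $\E_{\Delta G}$ or $\E_{i+G}$. Then
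$\tau(\E')\ge\tau(\E)$, with equality if every member of $\PT(\E)$
contains $G$.
\end{lemma}

\begin{proof}
No set $N(T)$ shrinks when we pass from $\E$ to $\E'$, which gives the
inequality. Suppose that it is strict. We will find a member of
$\PT(\E)$ that does not contain $G$.

Choose $q$ with $\tau(\E)<q\le\tau(\E')$, so close to $\tau(\E)$ that no
committee $W$ has $\tau(\E)<d(W,\E)\le q$. This is possible because
there are finitely many committees. Some set $T$ of $k+1$ candidates is
$q$-affordable in $\E'$, whereas no set of $k+1$ candidates is
$q$-affordable in $\E$.

Candidates outside $G$ have the same supporters in both elections, so
$T\setminus G$ is $q$-affordable in $\E$. Let $S$ be maximal among the
sets with $T\setminus G\subseteq S\subseteq T$ that are $q$-affordable
in $\E$. Since $S\ne T$, there is a candidate $g\in T\setminus S$, and
$g$ belongs to $G$. Fix a $q$-payment for $S$ in $\E$. By maximality,
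$r(N_g)<q$.

Now, as long as some candidate $c\notin S$ has $r(N_c)\ge q$, add $c$ to
$S$ and let its supporters pay $q$ out of their remaining money. The
remaining money only decreases, so $g$ is never added. The set $S$ stays
$q$-affordable in $\E$, so it never has more than $k$ members. Since
$|C|>k$, we can extend the final set to a committee $W$ with
$g\notin W$. Lemma~\ref{lem:left} gives $d(W,\E)\le q$. By the choice of
$q$, we have $W\in\PT(\E)$.
\end{proof}

\begin{theorem}
\label{th:ptmon}
$\PT$ satisfies strong SMWPI and weak SMWOPI. Moreover, a winning
committee that contains $G$ still wins in $\E_{\Delta G}$ and in
$\E_{i+G}$, and if every winning committee contains $G$, then
$\PT(\E_{\Delta G})=\PT(\E)$.
\end{theorem}

\begin{proof}
Let $\E'$ be $\E_{\Delta G}$ or $\E_{i+G}$, and let
$G\subseteq W\in\PT(\E)$. Candidates outside $W$ have the same
supporters in $\E'$ as in $\E$, and no ballot shrinks. Thus
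$d(W,\E')\le d(W,\E)\le\tau(\E)\le\tau(\E')$, and $W\in\PT(\E')$. This
proves condition (i) of both axioms.

Suppose now that every member of $\PT(\E)$ contains $G$, and let
$W'\in\PT(\E')$. By Lemma~\ref{lem:tau}, $d(W',\E')\le\tau(\E)$.

If $\E'=\E_{\Delta G}$, every claim against $W'$ in $\E$ is a claim of
the same value in $\E'$. Hence $d(W',\E)\le\tau(\E)$ and
$W'\in\PT(\E)$. Together with the first paragraph this gives
$\PT(\E_{\Delta G})=\PT(\E)$, and so condition (ii) of strong SMWPI.

If $\E'=\E_{i+G}$ and $W'\cap G=\emptyset$, then each voter approves of
the same members of $W'$ in both elections. Again every claim against
$W'$ in $\E$ is a claim of the same value in $\E'$, so $W'\in\PT(\E)$.
But then $W'$ contains $G$, a contradiction. This proves condition (ii)
of weak SMWOPI.
\end{proof}

The next two examples show that the rule can be decisive and that it can
be very indecisive.

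\begin{example}
Suppose that each voter approves of one of several disjoint party lists,
each with more than $k$ candidates, and that list $j$ has $v_j$ voters.
Then $\tau$ is the $(k+1)$-th largest of the quotients
$v_j/1,v_j/2,\ldots$ of all the lists. A committee with $w_j$ members
from list $j$ has $d(W,\E)=\max_j v_j/(w_j+1)$. It therefore wins if and
only if every quotient larger than $\tau$ receives a seat. If the $k$-th
and $(k+1)$-th largest quotients differ, the winning committees are
exactly those with the D'Hondt allocation.
\end{example}

\begin{example}
\label{ex:ties}
The following election is used in~\cite{sf} to show that seq-Phragm\'en
fails strong SMWPI. Let $k=4$ and $C=\{a,b,c,d,e\}$. The ballots
$\{a,b,d\}$, $\{a,b,e\}$, $\{a,c,d\}$ and $\{a,c,e\}$ are cast by $7$,
$4$, $3$ and $5$ voters, respectively. Here $\tau=19/5$. A group whose
ballots together contain three, four or five candidates has a claim of
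at most $7/3$, $11/4$ or $19/5$, respectively. Hence all five committees
win under $\PT$.
\end{example}

\section{Extended justified representation}

The proof of Lemma~\ref{lem:tau} extends an arbitrary affordable set to
a representative committee. This step is not available for EJR, or for
almost-EJR: the voters of a large cohesive group may have spent all
their money on candidates that give each of them a single
representative. We therefore define the second quota in another way.
Monotonicity will follow directly from the definition, and the work will
lie in the algorithm.

We first state almost-EJR for an arbitrary quota $q>0$ and for sets of
any size. A set $S\subseteq C$ is {\em $q$-fair} in an election if there
is no integer $\ell\ge1$ and set $V$ of voters such that
\begin{equation}
|V|\ge\ell q,\qquad \Big|\bigcap_{i\in V}A_i\Big|\ge\ell,\qquad
|A_i\cap S|<\max\{1,\ell-1\}\ \text{ for all } i\in V.
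\label{eq:viol}
\end{equation}
A committee provides almost-EJR exactly when it is $(n/k)$-fair.
Fairness of $S$ is preserved by each of the following changes:
\begin{enumerate}
\item[(F1)] enlarging $S$ or increasing $q$;
\item[(F2)] deleting a voter;
\item[(F3)] adding a voter whose ballot is a subset of $S$.
\end{enumerate}
The first two are clear. For the third, if the new voter belonged to a
set $V$ as in (\ref{eq:viol}), she would approve of at least $\ell$
candidates, all of them in $S$.

Call a candidate {\em indispensable} in an election $\B$ if it belongs
to every committee that provides almost-EJR for $\B$. Such committees
exist, because EJR committees do~\cite{aziz17}. Let $K(\B)$ be the set
of indispensable candidates.

\begin{definition}
An election $\B$, with the same candidates and committee size as $\E$,
is a {\em basis} of $\E$ if the following holds. After deleting from
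$\E$ some voters whose ballots are subsets of $K(\B)$, the remaining
voters can be identified with distinct voters of $\B$ who cast the same
ballots. Let $b(\E)$ be the least number of voters in a basis of $\E$.
The {\em reduced electorate rule} is
\[
\RE(\E)=\{W\subseteq C:\ |W|=k,\ W\text{ is }(b(\E)/k)\text{-fair in }\E\}.
\]
\end{definition}

A basis may contain voters that do not occur in $\E$. Every election is
a basis of itself, so $1\le b(\E)\le n$.

\begin{theorem}
\label{th:remon}
$\RE$ is an anonymous and neutral rule that satisfies almost-EJR and
strong SMWPI. Moreover, a winning committee that contains $G$ still wins
in $\E_{\Delta G}$, and if every winning committee contains $G$, then
$\RE(\E_{\Delta G})=\RE(\E)$.
\end{theorem}

\begin{proof}
Let $\B$ be a basis of $\E$ with $b(\E)$ voters. A committee that
provides almost-EJR for $\B$ is $(b(\E)/k)$-fair in $\B$ and contains
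$K(\B)$. By (F2) and (F3),
\begin{equation}
\text{every committee that provides almost-EJR for $\B$ belongs to
$\RE(\E)$.}
\label{eq:basis}
\end{equation}
In particular, $\RE(\E)$ is not empty. Anonymity and neutrality follow
from the definition, and almost-EJR follows from $b(\E)\le n$ and (F1).

Every basis of $\E_{\Delta G}$ is a basis of $\E$, so
$b(\E)\le b(\E_{\Delta G})$. If $G\subseteq W\in\RE(\E)$, then (F3) and
(F1) give $W\in\RE(\E_{\Delta G})$. This proves condition (i).

Suppose that every member of $\RE(\E)$ contains $G$. By
(\ref{eq:basis}), $G\subseteq K(\B)$. Then $\B$ is also a basis of
$\E_{\Delta G}$, and so $b(\E_{\Delta G})=b(\E)$. Now (F2) gives
$\RE(\E_{\Delta G})\subseteq\RE(\E)$, which proves condition (ii). The
previous paragraph gives the reverse inclusion.
\end{proof}

It remains to find a winning committee without knowing a smallest basis,
its indispensable candidates, or which voters it disregards. We use the
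following procedure twice.

\medskip\noindent
{\bf Descending procedure with quota $q$ and margin
$\delta\in\{0,1\}$.} Start with $S=\emptyset$. For
$\ell=|C|,|C|-1,\ldots,1$, repeat the following step as long as
possible. Choose a candidate $c\notin S$ that has at least
$(\ell+\delta)q$ supporters who approve of fewer than $\ell$ members of
$S$, and add it to $S$. We call those supporters the {\em sponsors} of
$c$, and $\ell$ the {\em level} $\ell_c$ of $c$.

\medskip
For $\delta=0$ this is the Greedy Justified Candidate Rule of Brill and
Peters~\cite{bp}, and the next lemma is their analysis.

\begin{lemma}
\label{lem:desc}
The output $S$ of the descending procedure has the following properties.
\begin{enumerate}
\item[(a)] For all $c\notin S$ and $1\le\ell\le|C|$, fewer than
$(\ell+\delta)q$ supporters of $c$ approve of fewer than $\ell$ members
of $S$.
\item[(b)] For each voter, the sum of $1/\ell_c$ over the candidates $c$
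that she sponsors is at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds when the procedure leaves level $\ell$, and $S$ only
grows afterwards. For (b), let $\ell$ be the level of the last candidate
that the voter sponsors. She approved of at most $\ell-1$ members of $S$
before that step. Hence she sponsors at most $\ell$ candidates, each of
level at least $\ell$.
\end{proof}

The main step is to show that each indispensable candidate has a quota
of voters of its own, and that no other candidate is popular among all
these voters taken together.

\begin{lemma}
\label{lem:structure}
Let $\B$ be an election with $b$ voters, let $q=b/k$, and let
$K=K(\B)$. There are pairwise disjoint sets of voters
$P_g\subseteq N_g$, for $g\in K$, such that $|P_g|\ge q$ for each $g$,
and every candidate outside $K$ has fewer than $q$ supporters in
$P=\bigcup_{g\in K}P_g$.
\end{lemma}

\begin{proof}
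All notions in this proof refer to $\B$. Call a set of candidates {\em
good} if it is $q$-affordable and has property (a) of
Lemma~\ref{lem:desc} with $\delta=0$. The descending procedure with
margin $0$ produces a good set. Indeed, if the sponsors of each
candidate $c$ share its price equally, each pays at most $1/\ell_c$, and
part (b) applies.

Let $W$ be a good set of maximum size. Affordability gives
$q|W|\le|N(W)|\le b$, so $|W|\le k$. The set $W$ is also $q$-fair, since
a set $V$ as in (\ref{eq:viol}) would have a common candidate outside
$W$, contradicting property (a). As $|C|>k$, we can extend $W$ to a
committee that avoids any given candidate outside $W$. It follows that
$K\subseteq W$.

\smallskip
{\em Claim. Let $Z\supseteq W$ with $|Z|\le|W|+1$. Then each $g\in K$
has at least $q$ private supporters in $Z$.}

\smallskip
Suppose that some $g\in K$ has fewer, and let $Y=Z\setminus\{g\}$. We
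have $|N(Y)|>|N(Z)|-q\ge q|W|-q$ and $|Y|\le|W|$. Therefore
\begin{equation}
|N(Y)|>q\,(|Y|-1).
\label{eq:cover}
\end{equation}
As long as some candidate has at least $q$ supporters outside $N(Y)$,
add it to $Y$. Each step preserves (\ref{eq:cover}), and $g$ is never
added. For the final set, (\ref{eq:cover}) gives $|Y|-1<b/q=k$, so
$|Y|\le k$.

We check that this set $Y$ is $q$-fair. Suppose that $\ell$ and $V$
satisfy (\ref{eq:viol}) for $Y$. If $\ell\le2$, then $V$ consists of at
least $q$ voters outside $N(Y)$ with a common candidate, so the
additions would not have stopped. If $\ell\ge3$, each voter in $V$
approves of at most $\ell-2$ members of $Y$. At least two of their
common candidates are then outside $Y$, and one of these, say $c$, is
different from $g$. Since $W\subseteq Y\cup\{g\}$, we have $c\notin W$,
and each voter in $V$ approves of at most $\ell-1$ members of $W$. This
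contradicts property (a) of $W$.

We can now extend $Y$ to a committee that avoids $g$ and provides
almost-EJR. This contradicts $g\in K$ and proves the claim.

\smallskip
Let $P_g$ be the set of private supporters of $g$ in $W$. These sets are
disjoint, and the claim with $Z=W$ gives $|P_g|\ge q$. Candidates in
$W\setminus K$ have no supporters in $P$. Suppose that some $z\notin W$
has at least $q$ supporters in $P$, and let $Z=W\cup\{z\}$. We build a
$q$-payment for $Z$.
\begin{itemize}
\item The members of $W\setminus K$ are paid as in a $q$-payment for
$W$. This involves no voter in $P$.
\item The candidate $z$ is paid by its supporters in $P$.
\item Each $g\in K$ is paid by its private supporters in $Z$. There are
at least $q$ of them by the claim, and they lie in $P_g\setminus N_z$.
\end{itemize}
These groups of payers are disjoint, so $Z$ is $q$-affordable. Property
(a) passes to supersets. Thus $Z$ is good, which contradicts the choice
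of $W$.
\end{proof}

The algorithm is designed so that it never needs the money of the voters
in $P$ to pay for other candidates, although it does not know who these
voters are.

\medskip\noindent
{\bf Two-phase procedure with quota $q$.} In the first phase, run the
descending procedure with margin $1$, and call its output $S_1$. In the
second phase, start from $S=S_1$ and apply the following steps, in any
order, until neither is possible.
\begin{itemize}
\item Add a candidate that has at least $q$ supporters outside $N(S)$.
\item Remove a member of $S\setminus S_1$ that has fewer than $q$
private supporters in $S$.
\end{itemize}

\begin{lemma}
\label{lem:fair}
The two-phase procedure runs in polynomial time, and its output $S$ is
$q$-fair.
\end{lemma}

\begin{proof}
The first phase adds at most $|C|$ candidates. In the second phase,
consider
\[
|N(S)|-\big(\lceil q\rceil-\tfrac12\big)\,|S\setminus S_1|.
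\]
An addition increases $|N(S)|$ by at least $\lceil q\rceil$, and a
removal decreases it by at most $\lceil q\rceil-1$. Each step therefore
increases the displayed quantity by at least $1/2$. The quantity is
initially non-negative and never exceeds $n$, so there are at most $2n$
steps.

Suppose that $\ell$ and $V$ satisfy (\ref{eq:viol}) for $S$. If
$\ell\le2$, an addition would still be possible. If $\ell\ge3$, some
common candidate of $V$ is outside $S$, and it has at least $\ell q$
supporters who approve of fewer than $\ell-1$ members of $S_1$. This
contradicts Lemma~\ref{lem:desc}(a) at level $\ell-1$.
\end{proof}

\begin{lemma}
\label{lem:size}
If $\E$ has a basis with $b$ voters, then the two-phase procedure on
$\E$ with quota $q=b/k$ outputs at most $k$ candidates.
\end{lemma}

\begin{proof}
Let $\B$ be the basis, let $K=K(\B)$, and take the sets $P_g$ and $P$
from Lemma~\ref{lem:structure}. Let $S$ be the output of the procedure.
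A voter of $\E$ who approves of a candidate outside $K$ is not among the
deleted voters, so she is identified with a voter of $\B$. We charge
each member of $S$ to voters of $\B$.
\begin{enumerate}
\item For $g\in S\cap K$, charge $1$ to each voter in $P_g$.
\item For $c\in S_1\setminus K$, charge $1/\ell_c$ to each sponsor of
$c$ outside $P$. The candidate has at least $(\ell_c+1)q$ sponsors, and
fewer than $q$ of them are in $P$.
\item For $c\in S\setminus(S_1\cup K)$, charge $1$ to each voter of $\E$
who is a private supporter of $c$ in $S$. There are at least $q$ of
them, since no removal is possible.
\end{enumerate}
In each case the charges for the candidate add up to at least $q$.

We check that no voter is charged more than $1$. A voter charged in the
third case approves of no other member of $S$, so she is charged only
once. A voter charged in the first case belongs to exactly one set
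$P_g$, and is exempt from the second case. The charges of the second
case add up to at most $1$ per voter by Lemma~\ref{lem:desc}(b). Hence
$q|S|\le b=qk$.
\end{proof}

\begin{theorem}
\label{th:realg}
A member of $\RE(\E)$ can be found in polynomial time.
\end{theorem}

\begin{proof}
For $b=1,2,\ldots,n$, run the two-phase procedure with quota $b/k$. Stop
at the first value of $b$ for which the output has at most $k$ members,
and extend this output to a committee $W$. By Lemma~\ref{lem:size}, we
stop at some $b\le b(\E)$. By Lemma~\ref{lem:fair} and (F1), the
committee $W$ is $(b(\E)/k)$-fair in $\E$.
\end{proof}

Table~\ref{tab:summary} compares the two rules with some of those
analyzed in~\cite{sf}.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|l|}\hline
{\bf Rule} & {\bf Finding a winner} & {\bf Representation} &
{\bf Strong SMWPI}\\ \hline
Approval Voting & polynomial & fails JR & yes\\ \hline
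Proportional Approval Voting & NP-hard & EJR & yes\\ \hline
seq-Phragm\'en & polynomial & PJR & no\\ \hline
$\PT$ (Theorems~\ref{th:ptrep}, \ref{th:ptmon}) & polynomial & PJR &
yes\\ \hline
$\RE$ (Theorems~\ref{th:remon}, \ref{th:realg}) & polynomial &
almost-EJR & yes\\ \hline
\end{tabular}
\caption{Complexity, representation and monotonicity. The first three
rows are taken from~\cite{sf}.}
\label{tab:summary}
\end{table}

\section{Related Work}

The monotonicity axioms and the question studied here are due to
S\'anchez-Fern\'andez and Fisteus~\cite{sf}, who proved that every
counting rule satisfies strong SMWPI. The failure of the axiom for
seq-Phragm\'en was observed by Mora and Oliver~\cite{mora} and discussed
by Janson~\cite{janson}. Lackner and Skowron~\cite{book} survey the
monotonicity properties of further rules. We know of no earlier
anonymous polynomial-time rule that was shown to satisfy strong SMWPI
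together with PJR or almost-EJR.

The closest computational work is that of Papasotiropoulos and
Schierreich~\cite{ps} on consistency. This axiom says that if two
electorates have winning committees in common, then exactly those
committees win in their union. Consistency implies strong SMWPI for any
rule whose winners, for a single ballot $G$ of size at most $k$, are the
committees that contain $G$. They prove that, unless
$\mathrm{P}=\mathrm{NP}$, no winning committee of a neutral, consistent
rule that satisfies JR can be found in polynomial time in general. Their
result covers rules with ties. They also give a consistent
polynomial-time rule that satisfies JR and is not neutral. Our theorems
show that their hardness result does not extend from consistency to
strong SMWPI.

Dong and Peters~\cite{dp} view representation axioms as set-valued rules
and study when a representative committee remains representative after
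its members gain support. Properties of this type are close to condition
(i), and to our (F3). Condition (ii) also restricts which committees can
{\em become} winning, and it is for this condition that we need a
variable quota.

Several of our tools are known. Maximin support was introduced by
S\'anchez-Fern\'andez et al.~\cite{mms}. Cevallos and Stewart~\cite{cs}
consider PJR with a variable quota and certify it by means of the
support of the committee, which is close in spirit to
Theorem~\ref{th:ptrep}. Lemma~\ref{lem:left} follows Peters and
Skowron~\cite{price}, and Lemma~\ref{lem:desc} follows Brill and
Peters~\cite{bp}. Adding candidates with a quota of unrepresented
supporters is the greedy method for JR of Aziz et al.~\cite{aziz17}. Our
contribution consists of the two rules and of
Lemmas~\ref{lem:tau},~\ref{lem:structure} and~\ref{lem:size}, which
connect these tools with monotonicity.

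\section{Conclusions and future work}

We have shown that an anonymous and neutral rule can satisfy PJR and
strong SMWPI and still allow a winning committee to be found in
polynomial time. In fact, it suffices to declare suitable further
committees tied with those of seq-Phragm\'en. A different rule achieves
the same with almost-EJR in place of PJR.

We have not settled the question for exact EJR, nor for PJR and
almost-EJR in a single rule. The proof of Theorem~\ref{th:remon} uses
only (F1)--(F3) and the existence of representative committees, so it
applies unchanged to both cases. What is missing is the algorithm. Our
proof uses the seat of slack twice: to drop a candidate in
Lemma~\ref{lem:structure}, and to leave the voters in $P$ uncharged in
Lemma~\ref{lem:size}.

A second question concerns ties, which can be numerous, as
Example~\ref{ex:ties} shows. It would be interesting to know whether an
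anonymous polynomial-time rule that always outputs a single committee
can satisfy strong SMWPI together with PJR.

\end{document}
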